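# Metrizability and the Classical Theorems of Function-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Four classical theorems hold when functions are learnt from their graphs and fail when languages are learnt from text. They concern probabilistic learners, teams, vacillation and bounds on program size. This paper determines for which presentations of data and hypotheses they hold. The four theorems turn out to be equivalent to each other and to be governed by a separation axiom. Relative to all sufficiently strong oracles, they hold for an analytic space of concepts iff the space is a countable union of locally closed metrizable subspaces. For presentation schemes with a decidable theory there is a dichotomy without oracles. Either the team hierarchy is that of Pitt and Smith, or it has every threshold of Popperian finite learning, a set of order type $\varepsilon_0$. A first-order condition tells which case applies.

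**Keywords.** Inductive inference; team learning; probabilistic learning; additional information; presentations of data and hypotheses; regular spaces.

**Mathematical Subject Classification.** 68Q32 (Computational Learning Theory); 03D80 (Applications of Recursion Theory).

## 1 Introduction to the classical theorems

In Gold's model [9], a learner reads more and more data about an object and has to converge to a correct description of it. When the data form the graph of a recursive function and the descriptions are programs, the model has the following properties.

- A learner that succeeds with probability greater than $1/(k+1)$ can be replaced by $k$ deterministic learners, one of which succeeds (Pitt [17]).
- A team of $n$ learners, $m$ of which succeed, is as strong as a team of $\lfloor n/m\rfloor$ learners, one of which succeeds (Pitt and Smith [18]).
- A learner gains nothing from vacillating between finitely many correct programs (Bārzdiņš and Podnieks [2]; see also [5]).
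- All recursive functions can be learnt if an upper bound on a program is supplied (Freivalds and Wiehagen [8]).

All four statements are false for learning languages from text [4, 12, 13]. Jain, Martin and Stephan [11] found that both kinds of behaviour occur within function-learning. They presented a function by its graph, the complement of its graph, its undergraph or its overgraph, and they let the types of data and hypotheses vary independently. Five of the sixteen resulting criteria were shown to satisfy the theorem of Pitt and Smith, and two to violate it. So the cause lies in the presentation, and the question is which property of a presentation is responsible.

We show that this property is *regularity* in the sense of topology. Theorem 5 shows that the four theorems stand or fall together. Theorem 7 characterizes the presentations for which they hold, relative to sufficiently strong oracles. Theorem 11 gives a characterization without oracles for the decidable schemes in the framework of [11], and shows that a single failure brings with it a transfinite hierarchy of failures. The last two sections treat learners with oracles and exhibit a team hierarchy that differs from those for both functions and languages.

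Topological methods for learning from text were developed, among others, by de Brecht and Yamamoto [6]. Hoyrup and Rojas [10] studied upper bounds on indices in effective topological spaces. Our positive results adapt the amalgamation of programs [5, 8] and Pitt's counting argument [17]. The kernel argument in Theorem 7 is of the kind used by Solecki [21]. The trees in Theorem 11 come from the work of Kummer [16] and Ambainis [1] on learners that never change their mind.

## 2 Learning from arbitrary presentations

Recursion-theoretic notation follows [20]. In particular, $W_e$ is the $e$-th r.e. set, $W_{e,s}$ is its part enumerated within $s$ steps, and $K$ is the halting problem.

**Definition 1.** A *presentation* $I$ recursively assigns a finite set $I_\sigma$ to each finite string $\sigma$ of natural numbers, so that $I_\sigma\subseteq I_\tau$ whenever $\tau$ extends $\sigma$. For $f:\mathbb N\to\mathbb N$, let $I_f$ be the union of the sets $I_\sigma$ over the prefixes $\sigma$ of $f$. A *text* for $I_f$ is an arbitrary infinite sequence consisting of all members of $I_f$ and possibly of pauses $\#$.

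A pair $(I,J)$ of presentations is *checkable* if one can decide in the limit, from $u$ and any text for any $I_f$, whether $u\in J_f$.

**Example 2.** Every pair $(I,I)$ is checkable. For $I_f=\{u:u+1\in\mathrm{range}(f)\}$, the sets $I_f$ with recursive $f$ are the r.e. sets, and one obtains language learning.

A *scheme* [11] is a presentation of the form $I_f=\bigcup_a U_{a,f(a)}$. Here the sets $U_{a,b}\subseteq\{a\}\times\mathbb N$ are uniformly recursive, and $b$ can be found in the limit from $a$ and any text for $U_{a,b}$. We call $a$ a *column* and $b$ a *value*. Every pair of schemes is checkable. The schemes $E$, $D$, $L$ and $G$ put $(a,v)$ into $U_{a,b}$ iff $v=b$, $v\ne b$, $v<b$ and $v>b$, respectively.

**Definition 3.** A *task* is a pair $(e,f)$ of a number $e$, called its *tag*, and a recursive function $f$. A *learner* is a recursive function that maps a tag and a finite sequence of data to an index. It *succeeds* on a text for $I_f$ if, given $e$ and the prefixes of the text, it converges to a *correct* index, that is, an r.e. index for $J_f$.

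A class of tasks is in $[m,n]IJ$ if there are $n$ learners such that, for each task in the class and each of its texts, at least $m$ of them succeed. We write $IJ$ for $[1,1]IJ$. A *vacillatory* learner has to output only finitely many indices on each text and to be correct almost always. A *probabilistic* learner tosses one fair coin per datum, and its probability of success is required on each text.

**Remark 4.** For schemes, tags make no difference to the inclusions between these criteria. Replace $(e,f)$ by the function that has value $\langle e,f(0)\rangle$ at $0$ and agrees with $f$ elsewhere. The value at $0$ is found in the limit. Once it is known, texts and hypotheses are translated in either direction by exchanging column $0$. So the results below apply to the criteria of [11].

Two tools will be used for checkable pairs.

- *Limit search.* Suppose that a property of the input has the form $\exists w\,\forall s\,R$, where $R$ is decidable from $w$, the tag and the first $s$ data. If the property holds, a learner can converge to its least witness $w$.
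- *The referee.* Let $r_s(e)$ be the least $u<s$ at which $W_{e,s}$ differs from the current guess for $J_f$, or $s$ if there is none. Then $r_s(e)$ tends to infinity if $e$ is correct, and converges otherwise. Given $i$ and $j$, the *referee* outputs $i$ if $r_s(i)\ge r_s(j)$, and $j$ otherwise. If exactly one of the two indices is correct, the referee converges to it.

Finally, let
$$\mathit{TWO}=\{(\langle i,j\rangle,f): f\text{ is recursive and }J_f\in\{W_i,W_j\}\}.$$

## 3 The Basic Equivalence

**Theorem 5.** *For every checkable pair $(I,J)$, the following statements are equivalent.*

1. *For all $k\geq1$, every class learnable with probability greater than $1/(k+1)$ is in $[1,k]IJ$;*
2. *$[m,n]IJ=[1,\lfloor n/m\rfloor]IJ$ whenever $1\le m\le n$;*
3. *$[2,3]IJ=IJ$;*
4. *Every class with a vacillatory learner is in $IJ$;*
5. *The class of all tasks $(k,f)$ such that $J_f$ has an index at most $k$ is in $IJ$;*
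6. *$\mathit{TWO}\in IJ$.*

**Proof.** Assume item 1 and let $k=\lfloor n/m\rfloor$. A randomly chosen member of an $[m,n]$-team succeeds with probability at least $m/n>1/(k+1)$. Conversely, one can take $m$ copies of each member of a $[1,k]$-team. This gives item 2, which contains item 3.

On $\mathit{TWO}$, the constant learners $i$ and $j$ together with the referee form a $[2,3]$-team. The referee alone is a vacillatory learner. So each of items 3 and 4 implies item 6.

Assume that $N$ learns $\mathit{TWO}$. We define, uniformly in $k$, a learner $M_k$ that succeeds whenever some index $e\le k$ is correct. The learner $M_0$ outputs $0$. For $k>0$, let $h_s$ be the conjecture of $M_{k-1}$ after $s$ data, let $c_s$ be the time of its latest mind change, and let $\rho_s=\max_{e<k}r_s(e)$. If $\rho_s<c_s$, then $M_k$ outputs $k$. Otherwise it outputs what $N$ outputs on the data with tag $\langle h_s,k\rangle$.

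If some $e<k$ is correct, then $h_s$ converges to a correct index, $c_s$ is bounded and $\rho_s\to\infty$. So the second clause applies almost always, and $M_k$ succeeds. Otherwise $k$ is correct and $\rho_s$ converges. As $c_s$ is nondecreasing, one of the clauses applies almost always. If it is the second one, then $h_s$ converges. In both cases $M_k$ succeeds. This gives item 5.

Item 5 implies item 4, because the largest conjecture of a vacillatory learner converges to an upper bound on a correct index.

Finally, assume item 5 and consider a learner with probability of success greater than $1/(k+1)$. For $i=1,\dots,k$, the $i$-th member of the new team makes a limit search for numbers $b,s_0$ and a rational $q>i/(k+1)$ with the following property: for all $s\ge s_0$, with probability at least $q$, the conjectures from time $s_0$ to time $s$ are all equal and at most $b$. It then follows the learner from item 5 with bound $b$.

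Let $\mu$ be the probability of convergence on the given text, and choose $i$ with $i/(k+1)<\mu\le(i+1)/(k+1)$. The $i$-th search has a witness. For any witness, the probability of converging to an index above $b$ is less than $1/(k+1)$. Hence some correct index is at most $b$, and item 1 follows. □

Call a checkable pair *classical* if it satisfies these statements.

## 4 Regularity

For finite sets $X$ and $Y$, let $[X,Y]=\{f:X\subseteq I_f\wedge Y\subseteq J_f\}$. These classes form the base of a topology on $\mathbb N^{\mathbb N}$. A class is *locally closed* if it is the intersection of an open and a closed class.

**Definition 6.** Let $P\subseteq\mathbb N^{\mathbb N}$. A pair $(X,Y)$ is a *clash* in $P$ if $P\cap[X,Y]=\emptyset$. A finite set $F$ *secures* $u$ in $P$ if, for every $g\in P$ with $u\notin J_g$, there are finite $X\subseteq I_g$ and $Y\subseteq J_g$ such that $(X,Y\cup F)$ is a clash. The class $P$ is *regular* if, for all $f\in P$ and $u\in J_f$, some finite subset of $J_f$ secures $u$.

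Thus $F$ secures $u$ iff, within $P$, the closure of $[\emptyset,F]$ lies in $[\emptyset,\{u\}]$. This is Kelly's regularity of one topology with respect to another [14]. For $I=J$ it is ordinary regularity.

In this section, learning *relative to $A$* means that learners and target functions are $A$-recursive and that hypotheses are indices of $A$-r.e. sets. The presentations and the checking procedure may use an oracle as well. A statement holds for *all sufficiently strong oracles* if it holds for all oracles that compute some fixed set.

**Theorem 7.** *Let $(I,J)$ be checkable. If $\mathbb N^{\mathbb N}$ is a countable union of locally closed regular classes, then $(I,J)$ is classical relative to all sufficiently strong oracles. Otherwise it is nonclassical relative to all sufficiently strong oracles.*

**Proof.** The oracle is omitted from the notation. Let $P_0,P_1,\dots$ be such a cover. Subclasses of regular classes are regular, so we may assume that $P_k$ is the intersection of a closed class with a basic class $[X_k,Y_k]$. Let the oracle compute $X_k$, $Y_k$, the clashes in $P_k$ and the securing relation of $P_k$, uniformly in $k$. We learn $\mathit{TWO}$.

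Say that an index $e$ *fits* $k$ if $X_k\subseteq I_f$, $Y_k\subseteq W_e$, and no clash $(X,Y)$ in $P_k$ has $X\subseteq I_f$ and $Y\subseteq W_e$. This is decidable in the limit. A correct index fits $k$ iff $f\in P_k$.

On tag $\langle i,j\rangle$, find in the limit the least $k$ that $i$ or $j$ fits, and let $W=W_i\cup W_j$. Then find in the limit which of the following cases holds.

- Only one of the indices fits $k$. Then $W_i\ne W_j$, and the learner follows the referee.
- Both fit $k$, so that $f\in P_k$, and some clash $(X,Y)$ in $P_k$ has $X\subseteq I_f$ and $Y\subseteq W$. Then one index is wrong, and the learner follows the referee.
- Both fit $k$ and there is no such clash. Then the learner outputs a fixed index for the set of all $u$ that are secured in $P_k$ by a finite subset of $W$.

In the last case the conjectured set contains $J_f$, because $J_f\subseteq W$ and $P_k$ is regular. If some $F\subseteq W$ secured an element $u\notin J_f$, then Definition 6 with $g=f$ would provide a clash of the excluded kind. So the conjecture is correct.

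For the converse, call a class *small* if it is covered by countably many locally closed regular classes. Assume that $\mathbb N^{\mathbb N}$ is not small. Let $\Theta$ be the set of strings whose class of infinite extensions is not small. Then $\Theta$ is a nonempty tree without leaves.

For $\sigma\in\Theta$, call $(X,Y)$ *attainable from $\sigma$* if $X\subseteq I_\tau$ and $Y\subseteq J_\tau$ for some proper extension $\tau\in\Theta$ of $\sigma$. Let $P_\sigma$ consist of those $f\in[I_\sigma,J_\sigma]$ for which every $(X,Y)$ with $f\in[X,Y]$ is attainable from $\sigma$. This class is locally closed and contains all branches of $\Theta$ through $\sigma$. The functions that are not branches of $\Theta$ form a small class. As $\sigma\in\Theta$, the class $P_\sigma$ cannot be regular.

Hence there are $f_\sigma\in P_\sigma$ and $u_\sigma\in J_{f_\sigma}$ such that, for every finite $F\subseteq J_{f_\sigma}$, some $g=g_{\sigma,F}\in P_\sigma$ satisfies the following:

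$$(*)\qquad u_\sigma\notin J_g,\text{ and }(X,Y\cup F)\text{ is attainable from }\sigma\text{ whenever }g\in[X,Y].$$

Let the oracle compute $\Theta$ and these countably many witnesses. Given a learner $N$, we enumerate sets $W_i$ and $W_j$. By the recursion theorem we may run $N$ with tag $\langle i,j\rangle$.

A round begins with a string $\sigma\in\Theta$, initially the empty one, and a data sequence $t$ whose content is $I_\sigma$. So far, exactly $J_\sigma$ has been enumerated into each of $W_i$ and $W_j$. Let $h$ be the conjecture of $N$ on $t$.

1. Extend $t$ step by step towards a text for $I_{f_\sigma}$, and enumerate $J_{f_\sigma}$ into $W_i$. If $N$ changes its mind, go to step 3. If $u_\sigma$ appears in $W_h$ first, go to step 2.
2. Let $F$ be the current content of $W_i$ and let $g=g_{\sigma,F}$. Suspend the enumeration of $W_i$ and discard the data added in step 1. Extend $t$ towards a text for $I_g$ and enumerate $J_g$ into $W_j$, until $N$ changes its mind.
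3. Find a proper extension $\tau\in\Theta$ of $\sigma$ such that $I_\tau$ contains the current data and $J_\tau$ contains the current $W_i\cup W_j$. Append $I_\tau$ to the data, enumerate $J_\tau$ into both sets, and begin a new round with $\tau$.

The search in step 3 terminates, by $f_\sigma\in P_\sigma$ or by $(*)$.

If step 1 runs forever, then $W_i=J_{f_\sigma}$ and $N$ converges to a hypothesis that omits $u_\sigma$. If step 2 runs forever, then $W_j=J_g$ and $N$ converges to a hypothesis that wrongly contains $u_\sigma$. If there are infinitely many rounds, the strings converge to a function $f$, recursive in the oracle, with $W_i=W_j=J_f$, and $N$ diverges on a text for $I_f$. So $N$ does not learn $\mathit{TWO}$. □

Give a class of sets the topology of positive information, whose basic open classes consist of the supersets of a finite set. This topology is $T_0$ and has a countable base. By Urysohn's theorem, its regular subspaces are exactly the metrizable ones. Moreover, every nonempty analytic class of sets has the form $\{I_f:f\in\mathbb N^{\mathbb N}\}$ for a presentation that is recursive in some oracle. So the next result covers all such classes.

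**Corollary 8.** *The pair $(I,I)$ is classical relative to all sufficiently strong oracles iff the space $\{I_f:f\in\mathbb N^{\mathbb N}\}$ is a countable union of locally closed metrizable subspaces.*

**Example 9.** The following hold relative to all sufficiently strong oracles.

- Every Polish space is classical when a point is presented by its basic neighbourhoods.
- The reals presented by their lower cuts are not classical. Here every metrizable subspace has at most one point.
- Gold's class $\{\{0,\dots,n\}:n\in\mathbb N\}\cup\{\mathbb N\}$ is not classical, although it is countable. A locally closed subspace that contains $\mathbb N$ contains almost all the other sets, and so it is not metrizable.

## 5 Schemes and Teams

From now on nothing is relativized, and $I$ and $J$ are schemes given by families $U_{a,b}$ and $V_{a,b}$. Call the pair *decidable* if $(\mathbb N,<,U,V)$ has a decidable first-order theory, where $U$ and $V$ are read as ternary relations. This includes all pairs definable in Presburger arithmetic, such as the sixteen pairs from [11], and all pairs for which this structure is automatic [15].

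**Definition 10.** A pair $(X,Y)$ of finite subsets of $\{a\}\times\mathbb N$ is a *clash in column $a$* if no value $d$ has $X\subseteq U_{a,d}$ and $Y\subseteq V_{a,d}$. Within column $a$, a finite set $F$ *secures* $u$ if, for every $c$ with $u\notin V_{a,c}$, there are finite $X\subseteq U_{a,c}$ and $Y\subseteq V_{a,c}$ such that $(X,Y\cup F)$ is a clash. The column is *regular* if, for all $b$, every $u\in V_{a,b}$ is secured by a finite subset of $V_{a,b}$.

It suffices to quantify over initial segments of the sets involved. So these notions are first-order, and they are decidable for a decidable pair. For $I=J$, a column is regular iff its space of values is metrizable.

Let $T$ be a finite rooted tree, and let $T_1,\dots,T_k$ be the subtrees at the children of its root. For $m\ge1$, define $w_m(T)$ as the least $w\in\mathbb N$ with
$$\sum_{i=1}^k\max\{0,\;m+w_m(T_i)-w\}\le m.$$
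In particular, $w_m(T)=0$ if $T$ is a single node.

**Theorem 11.** *Let $(I,J)$ be a decidable pair of schemes.*

1. *If almost all columns are regular, then $(I,J)$ is classical, and $[m,n]IJ\subseteq[m',n']IJ$ iff $\lfloor n/m\rfloor\le\lfloor n'/m'\rfloor$.*
2. *Otherwise, for every finite tree $T$ and every $m$, some class in $[m,m+w_m(T)]IJ$ belongs to no $[m',n']IJ$ with $n'<m'+w_{m'}(T)$. In particular, $(I,J)$ is not classical.*

**Proof.** Assume that all columns $a\ge a_0$ are regular. On tag $\langle i,j\rangle$, search for a clash $(X,Y)$ with $X$ among the data and $Y\subseteq W_i\cup W_j$. If one appears, follow the referee. Until then, conjecture the set that equals $V_{a,b}$ on each column $a<a_0$, where $b$ is the current guess for $f(a)$, and that consists on the other columns of the elements secured by finite subsets of $W_i\cup W_j$. As in Theorem 7, regularity shows that this set contains $J_f$, and a wrong element would produce a clash. So $\mathit{TWO}\in IJ$.

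It remains for item 1 to separate the levels $[1,k]IJ$. In each column $a$, search for $v,v'\in\{0,1\}$, an element of $U_{a,v}\setminus U_{a,1-v}$ and an element of $V_{a,v'}\setminus V_{a,1-v'}$. Among five consecutive columns, two have the same $(v,v')$. Store a bit $x$ by giving these two columns the values $x$ and $1-x$, and the other three the value $0$. Exactly one of the two chosen data elements then occurs in $I_f$, and it reveals $x$. The same holds for $J_f$. Thus texts and indices can be translated in both directions between $\{0,1\}$-valued functions and their codes. Smith's theorem that $[1,k]EE\subset[1,k+1]EE$ [19] therefore carries over, by coding the characteristic functions of graphs.

We turn to item 2. Its last assertion follows from the tree with a root and two leaves, for which $w_2(T)=w_1(T)=1$.

*The class.* Let $n=m+w_m(T)$. Read a tag $e$ as a program that from time to time announces a list of at most $n$ indices. After $s$ data, the learner $M_k$ runs $e$ for $s$ steps and outputs the $k$-th entry of the latest list, or $0$ if there is none. Let $S$ consist of the tasks on which at least $m$ of $M_1,\dots,M_n$ succeed.

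Given a team of $n'<m'+w_{m'}(T)$ learners, we build a task $(e,f)\in S$ and a text on which fewer than $m'$ of them succeed. By the recursion theorem, $e$ is an index of the construction itself. The construction also controls an infinite supply of r.e. sets, whose indices are called *agents*.

*Steps and columns.* The construction keeps a counter $s$, a function $g$ that is initially $0$ everywhere, and a data sequence $t$. For a set $Z$ of pairs, let $Z|s$ consist of its members with both coordinates below $s$. A *step with* a set $C$ of agents increases $s$, appends $\#$ and $I_g|s$ to $t$, and enumerates $J_g|s$ into every agent in $C$. There are three operations on columns.

- *Open.* Choose an unused irregular column $a\ge s$, a value $b$, and an element $u\in V_{a,b}$ that no finite subset of $V_{a,b}$ secures. Set $g(a)=b$.
- *Switch.* Let $F=V_{a,b}|s$. Find a value $c$ witnessing that $F$ does not secure $u$, and set $g(a)=c$. Now $u\notin J_g$.
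- *Close.* If the column has not been switched, keep its value. Otherwise find $d$ with $U_{a,c}|s\subseteq U_{a,d}$ and $F\cup V_{a,c}|s\subseteq V_{a,d}$, and set $g(a)=d$. Such a $d$ exists by the choice of $c$.

All these searches are effective. A closed column never changes again.

*The procedure.* A call $\mathit{Run}(T,C,Q)$ receives a tree $T$, a set $C$ of $m$ agents and a set $Q$ of learners with $|Q|<m'+w_{m'}(T)$. The construction consists of one call, with the given tree, $m$ fresh agents and the whole team. To *cancel* a call means to stop it and its subcalls and to close all their columns.

If $|Q|<m'$, the call makes steps with $C$ forever. Otherwise let
$$\delta_i=m'+w_{m'}(T_i)-(|Q|-m').$$
Since $0\le|Q|-m'<w_{m'}(T)$, the positive $\delta_i$ have a sum greater than $m'$. By the definition of $w_m$, we can fix disjoint sets $C_i\subseteq C$ with
$$|C_i|=\max\{0,\;m+w_m(T_i)-w_m(T)\}.$$

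The call proceeds in rounds. A round begins with a step with $C$. Let $t_0$ be the resulting data sequence. The *seniors* of the round are the $m'$ learners in $Q$ whose latest mind changes on $t_0$ are earliest, with ties broken in a fixed way. Their conjectures on $t_0$ are recorded. The round then treats the indices $i$ with $\delta_i>0$ in turn.

1. Open a column $a_i$ with its element $u_i$. Extend $C_i$ by fresh agents to a set $C_i'$ of size $m$.
2. Let $R_i$ consist of the seniors that belong to no earlier $R_j$ of this round and whose recorded conjectures enumerate $u_i$ within $s$ steps. While $|R_i|<\delta_i$, execute $\mathit{Run}(T_i,C_i',Q_i)$, where $Q_i$ consists of $R_i$ and the nonseniors of $Q$. Cancel and restart this subcall whenever $R_i$ grows.
3. Once $|R_i|\ge\delta_i$, freeze $R_i$ and cancel the subcall. Switch $a_i$, reset $t$ to $t_0$, and pass to the next index.

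As soon as a senior changes its mind on the part of $t$ beyond $t_0$, the round ends. The subcall is cancelled, the columns of the round are closed, and a new round begins from the current $t$. After each step, the running calls test their conditions from the outermost call inwards, and each tests for mind changes first.

The subcalls are legal, because $|Q_i|<|Q|-m'+\delta_i=m'+w_{m'}(T_i)$. No round gets past all its indices, because the $R_i$ are disjoint sets of seniors.

At each step the construction announces the initial $m$ agents, followed by the fresh agents added for each running subcall, from the outside inwards. As $m-|C_i|\le w_m(T)-w_m(T_i)$ at each level, this list has length at most $n$.

*Two invariants.* First, the data in $t$ always belong to $I_g$. Nothing has been issued about a column when it is opened. A switch removes the data about that column from $t$. Closing preserves all data issued since the switch.

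Second, an agent that takes part in a step has enumerated only elements of the current $J_g$. Indeed, enumerated elements leave $J_g$ only when a column $a_i$ is switched. They are held only by agents in $C_i'$ and by fresh agents of the corresponding subcalls. The sets $C_j$ are disjoint, so none of these agents takes part in a step until $a_i$ is closed. Closing puts the elements back into $J_g$.

*The target.* Each column changes at most three times, so $g$ converges to a function $f$. Column $a$ can be opened only while $s\le a$. The number of columns that are opened but not closed at any one time is bounded, so only finitely many remain so forever. Given the final values of these, one can compute $f$. Hence $f$ is recursive.

Call a call *permanent* if it is never cancelled. The permanent calls form a finite nested chain. Let the innermost one have the agents $C^*$ and the learners $Q^*$. A final round would contain a permanent subcall, so either $|Q^*|<m'$ or this call has infinitely many rounds. In both cases the call itself makes infinitely many steps with $C^*$, and the data sequences after these steps extend one another. Let $t^*$ be their union.

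By the two invariants, $t^*$ is a text for $I_f$ and every agent in $C^*$ enumerates exactly $J_f$. These $m$ agents eventually occupy fixed places in the announced lists. Thus $(e,f)\in S$.

*Failure of the team.* A learner outside $Q^*$ was left out by some permanent call during its final round, while that call treated its final index $i$. This learner is a senior, and it converges on $t^*$ to its recorded conjecture. Either the learner belongs to an earlier $R_j$, and the conjecture contains $u_j\notin J_f$, or the conjecture never enumerates $u_i\in J_f$. So the learner fails.

Suppose that at least $m'$ learners in $Q^*$ converge on $t^*$. Then the innermost permanent call has infinitely many rounds. In all sufficiently late rounds, its seniors are learners that have already made their last mind change on $t^*$. But each round ends with a mind change of a senior on a prefix of $t^*$. This contradiction shows that fewer than $m'$ learners succeed. □

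Call $p$ a *threshold* of $IJ$ if some class is learnable by a team with $m/n=p$ but by no team with a larger ratio. In case 1 of Theorem 11, the thresholds are $1,\frac12,\frac13,\dots$.

Let $\mathcal A$ be the least subset of $(0,1]$ that contains $1$ and is closed under the following rule: if $p_1,\dots,p_k\in\mathcal A$, and $q_1,\dots,q_k\ge0$ have sum $p$ and satisfy $p/(q_i+1-p)=p_i$, then $p\in\mathcal A$. Ambainis [1] proved that $\mathcal A$ is the set of probabilities at which the power of Popperian finite learning changes. He also proved that it is a set of rationals which, in decreasing order, is well-ordered of type $\varepsilon_0$.

**Corollary 12.** *If a decidable pair of schemes is not classical, then every member of $\mathcal A$ is a threshold of it.*

**Proof.** Let $\alpha=1/p-1$. We show by induction that each $p\in\mathcal A$ has a tree $T$ with $w_m(T)\ge m\alpha$ for all $m$, and with equality for all multiples of some number. For $p=1$, take a single node.

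If $p$ arises by the rule, join the trees for the $p_i$ under a new root, and let $\alpha_i=1/p_i-1$. The numbers $1+\alpha_i-\alpha=q_i/p$ are nonnegative and have sum $1$. So every $w<m\alpha$ violates the inequality defining $w_m(T)$, while $w=m\alpha$ satisfies it when $m$ is sufficiently divisible.

For such an $m$, Theorem 11 gives a class learnable with ratio $p$. If $m'/n'>p$, then $n'<m'+m'\alpha\le m'+w_{m'}(T)$. So the class is not in $[m',n']IJ$. □

**Corollary 13.** *Let $I,J\in\{E,D,L,G\}$. The criteria $DD$, $DL$, $LD$, $LL$ and $GG$ have all thresholds in $\mathcal A$. The other eleven criteria are classical.*

**Proof.** In the eleven cases, either one of the schemes is $E$, or one is $G$ and the other is $D$ or $L$. Then each value $c$ has finite sets $X\subseteq U_{a,c}$ and $Y\subseteq V_{a,c}$ that together exclude all other values. So $\{u\}$ secures $u$.

If $I,J\in\{D,L\}$, then any finitely many elements of a column belong to the presentations of every sufficiently large value. For $GG$, the presentation of the value $0$ contains those of all values. In these five cases, elements taken from presentations of values never form a clash. Hence no $u\in V_{a,b}\setminus V_{a,c}$ is secured by a subset of $V_{a,b}$, and every column is irregular. □

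The team results in [11] treat the four criteria $IE$ and the criteria $ED$, $LL$ and $GG$. Corollary 13 also classifies the other nine.

## 6 Oracles

Now let only the learners use an oracle $A$, as in [7, 11]. Targets remain recursive and hypotheses remain r.e. indices. The proof of Theorem 5 applies unchanged. Say that $A$ *restores* the classical theorems if its six statements hold for $A$-recursive learners.

Call column $a$ *Hausdorff* if any two distinct values $b$ and $c$ admit a clash $(X,Y)$ with $X\subseteq U_{a,b}\cup U_{a,c}$ and $Y\subseteq V_{a,b}\cup V_{a,c}$. Recall that $A$ is *high* if $K'\le_T A'$.

**Theorem 14.** *Let $(I,J)$ be a decidable pair of schemes.*

1. *If infinitely many columns are not Hausdorff, then $A$ restores the classical theorems iff $A$ is high. This applies to the five nonclassical criteria of Corollary 13.*
2. *If $I=J$ and almost all columns are Hausdorff, then some oracle that is not high restores them.*

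**Proof.** A high oracle decides in the limit whether $W_i=W_j$. The learner outputs $i$ if so, and follows the referee if not. Thus it learns $\mathit{TWO}$.

For the converse in item 1, let $N$ learn $\mathit{TWO}$ with oracle $A$. Given $e$, build functions $f_0$ and $f_1$, both initially $0$, and enumerate at stage $s$ the parts below $s$ of their presentations. At each stage the functions differ in one column, where they have two values witnessing that the column is not Hausdorff. When a new number enters $W_e$, give that column a common value whose presentations contain everything enumerated there so far. Then pass to a new such column beyond $s$.

Both functions are recursive, their presentations are uniformly r.e., and $f_0=f_1$ iff $W_e$ is infinite. Give $N$ the tag formed from the indices of $J_{f_0}$ and $J_{f_1}$. A *stabilizing sequence* for a set is a finite sequence of its data on which no further data from the set cause a mind change. By [3], a successful learner has such a sequence, and its conjecture on any such sequence is correct. The oracle $A'$ finds the least stabilizing sequences for $I_{f_0}$ and $I_{f_1}$. The two conjectures coincide iff $W_e$ is infinite. Hence $K'\le_T A'$.

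For item 2, let all columns $a\ge a_0$ be Hausdorff and let $W=W_i\cup W_j$. As $I=J$, a clash can be regarded as a single finite set. If $W$ contains a clash, the learner follows the referee. Otherwise, for $a\ge a_0$, the value $f(a)$ is the only $b$ such that $W\cup V_{a,b}$ contains no clash. So $K$ can find it without the data.

Define a partial $K$-recursive function $\psi(i,j)$ as follows. Search for an element $u$ of a column $a\ge a_0$ at which $W_i$ and $W_j$ differ, and for a value $b$ as above. Output $0$ if $W_i$ agrees with $V_{a,b}$ at $u$, and $1$ otherwise.

By the low basis theorem relative to $K$ and Friedberg's jump inversion [20], there is an $A$ with $A''\equiv_TK'$ such that $A'$ computes a total $\{0,1\}$-valued extension of $\psi$. This $A$ is not high. The extension selects an index that is correct on all columns $a\ge a_0$. An $A$-recursive learner finds this index in the limit and repairs the first $a_0$ columns from the data. □

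## 7 A Third Team Hierarchy

One might expect every nonclassical scheme to behave like language learning. The next example shows that this is false. Its columns are copies of a known Hausdorff space that is not regular, sometimes called the Gutik hedgehog.

**Example 15.** Let $\langle r,s\rangle$ be the position of $x^ry^s$ in the length-lexicographic order of $x^*y^*$. Define binary sequences by
$$\beta_0=1^\infty,\qquad \beta_{1+\langle r,0\rangle}=1^r0^\infty,\qquad \beta_{1+\langle r,s\rangle}=1^r0^s1^\infty\quad(s>0).$$
The scheme $H$ presents the value $b$ in column $a$ by the *bits* $(a,\langle k,\beta_b(k)\rangle)$ for $k\in\mathbb N$. It adds the *mark* $(a,\langle0,2\rangle)$ if $\beta_b$ ends in ones.

The structure is automatic over $x^*y^*$, so $(H,H)$ is decidable. Every column is Hausdorff. No finite part $F$ of the presentation of $1^\infty$ secures the mark. Indeed, for large $r$, the set $F$ and any finite part of the presentation of $1^r0^\infty$ lie in the presentation of some $1^r0^s1^\infty$. So $(H,H)$ is not classical.

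**Theorem 16.** *If $m/n>3/5$, then $[m,n]HH\subseteq[2,3]HH$.*

**Proof.** Let $\ell=2m-n$, so that $3\ell>m$. Any $m$ members of the given team include at least $\ell$ successful ones.

The third new learner makes a limit search for $\ell$ members that converge to wrong indices and $m$ further members that converge. It conjectures the set of elements enumerated by a majority of the latter. At most $n-m-\ell<m/2$ of these are wrong. So the third learner succeeds whenever at least $\ell$ members converge to wrong indices.

The first two learners make a common limit search for $m$ members that converge to indices $e_1,\dots,e_m$ whose sets together contain no two contradictory bits. At least $\ell$ of these indices are correct. Hence the bits in these sets are exactly those of $H_f$, and $\beta_{f(a)}(k)$ can be computed from the indices.

Identify a mark with its column. For $r=1,2,\dots$, find increasing stages $s_r$ and $\ell$-element sets $B_r\subseteq\{1,\dots,m\}$ such that, for each $i\in B_r$, the marks below $r$ in $W_{e_i,s_r}$ are exactly
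$$Y_r=\{a<r:\beta_{f(a)}(s_r)=1\}.$$
The correct indices ensure that each search terminates. The sets $Y_r$ converge pointwise to the set of marks of $H_f$. If $q<r$ and $B_q$ meets $B_r$, then $Y_q\subseteq Y_r$. Since $3\ell>m$, among any three terms of the sequence $Y_1,Y_2,\dots$ some earlier one is contained in a later one.

Enumerate two sets $Z_0$ and $Z_1$, beginning with $Z_0=Y_1$ and $Z_1=\emptyset$. At step $r>1$, enlarge to $Y_r$ the set used at step $r-1$ if $Y_{r-1}\subseteq Y_r$. Otherwise enlarge the other set to $Y_r$.

We claim that in the second case the other set is contained in $Y_r$. At a first failure it equals some $Y_q$, where $q<r-1$ is the step of its last use, and so $Y_q\not\subseteq Y_{q+1}$. Take $a\in Y_q\setminus Y_r$. If $a\notin Y_{r-1}$, then $q,r-1,r$ contradict the property above. If $a\in Y_{r-1}$, then $a\in Y_{q+1}$, since no $\beta_b$ has the subsequence $1010$. Then $q,q+1,r$ give the contradiction.

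One of $Z_0$ and $Z_1$ is used infinitely often, and it equals the set of marks of $H_f$. The two learners conjecture $Z_0$ and $Z_1$, respectively, each together with all bits of $H_f$ and all marks enumerated by more than $m-\ell$ of the $e_i$. These added marks are correct, so at least one of the two learners succeeds.

If at least $\ell$ of the $e_i$ are wrong, the third learner succeeds too. Otherwise each $B_r$ contains some $i$ with $e_i$ correct, so neither $Z_0$ nor $Z_1$ contains a wrong mark. Moreover, every correct mark is enumerated by more than $m-\ell$ indices. Then both of the first two learners succeed. □

Jain and Sharma [13] showed that for languages a $[5,8]$-team cannot always be replaced by a $[2,3]$-team. So the hierarchy for $HH$ is neither that for functions nor that for languages.

**Remark 17.** Decidability cannot simply be dropped from item 1 of Theorem 11. For each program for a single learner, run the construction that separates $[2,3]HH$ from $HH$, always opening columns with the value $0$. Give different programs disjoint infinite sets of columns and dovetail the constructions. Each column receives at most two sequences other than $1^\infty$.

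Define a new scheme that presents the value $0$ as in $H$. If column $a$ receives a new sequence at time $k$, let the value $k+1$ have the $H$-presentation of that sequence. Otherwise present it by $\{(a,\langle k,3\rangle)\}$. Now every value is determined by a finite part of its presentation, so all columns are regular. Yet the sets built by the constructions still present recursive functions, and they still defeat every single learner.

## 8 Conclusion

The four classical theorems all come down to one ability: to obtain a correct hypothesis from two candidates, one of which is correct. Regularity supplies this ability, because the candidates can either be amalgamated or be seen to conflict. Where regularity fails persistently, an adversary can drive them apart and reunite them forever. For decidable schemes, this failure can be nested, and the thresholds $1/k$ give way to a set that contains a copy of $\varepsilon_0$.

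The characterization for arbitrary presentations is a relativized one, and Remark 17 shows that topology alone does not determine the unrelativized answer. In the nonclassical case the results do not give the full inclusion relation between teams, which by Theorem 16 is not always that of language learning. It remains open how many team hierarchies occur among decidable schemes, and exactly which oracles restore the classical theorems for $H$.

## References

1. Andris Ambainis. Probabilistic and team PFIN-type learning: general properties. *Journal of Computer and System Sciences*, 74:457–489, 2008.
2. Janis Bārzdiņš and Karlis Podnieks. The theory of inductive inference. *Mathematical Foundations of Computer Science*, 9–15, 1973.
3. Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
4. John Case. The power of vacillation in language learning. *SIAM Journal on Computing*, 28:1941–1969, 1999.
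5. John Case and Carl Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.
6. Matthew de Brecht and Akihiro Yamamoto. Topological properties of concept spaces (full version). *Information and Computation*, 208:327–340, 2010.
7. Lance Fortnow et al. Extremes in the degrees of inferability. *Annals of Pure and Applied Logic*, 66:231–276, 1994.
8. Rūsiņš Freivalds and Rolf Wiehagen. Inductive inference with additional information. *Elektronische Informationsverarbeitung und Kybernetik*, 15:179–195, 1979.
9. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
10. Mathieu Hoyrup and Cristóbal Rojas. On the information carried by programs about the objects they compute. *Theory of Computing Systems*, 61:1214–1236, 2017.
11. Sanjay Jain, Eric Martin and Frank Stephan. Input-dependence in function-learning. *Theory of Computing Systems*, 45:849–864, 2009.
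12. Sanjay Jain and Arun Sharma. Learning with the knowledge of an upper bound on program size. *Information and Computation*, 102:118–166, 1993.
13. Sanjay Jain and Arun Sharma. Computational limits on team identification of languages. *Information and Computation*, 130:19–60, 1996.
14. J. C. Kelly. Bitopological spaces. *Proceedings of the London Mathematical Society* (3), 13:71–89, 1963.
15. Bakhadyr Khoussainov and Anil Nerode. Automatic presentations of structures. *Logic and Computational Complexity*, LNCS 960, 367–392, 1995.
16. Martin Kummer. The strength of noninclusions for teams of finite learners. *Proceedings of the Seventh Annual Conference on Computational Learning Theory*, 268–277, 1994.
17. Leonard Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.
18. Leonard Pitt and Carl Smith. Probability and plurality for aggregations of learning machines. *Information and Computation*, 77:77–92, 1988.
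19. Carl Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM*, 29:1144–1165, 1982.
20. Robert Soare. *Recursively Enumerable Sets and Degrees.* Springer-Verlag, Heidelberg, 1987.
21. Sławomir Solecki. Covering analytic sets by families of closed sets. *Journal of Symbolic Logic*, 59:1022–1031, 1994.
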